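# Exact bootstrap quantiles of the sample mean: a deterministic approximation scheme nearly linear in the input size

Claude

*Autonomous unpublished manuscript*

## Abstract

Bootstrap confidence intervals for a mean are read off from the quantiles of the $n^n$ resampled means. Bertsimas and Sturt proved that these quantiles are $\#P$-hard to compute, and gave a deterministic $(1+\epsilon)$-approximation with bit complexity $\tilde O(n^4\epsilon^{-1}\log z_{(n)})$, where $z_{(n)}$ is the largest observation. For nonnegative integer data and any given rational level, we obtain the same guarantee with bit complexity $\tilde O(L+\epsilon^{-1}\min\{n,\epsilon^{-1}\})$, where $L$ is the input length. This is nearly linear in the input whenever $\epsilon\ge n^{-1/2}$. The level is treated exactly, although changing it by $n^{-n}$ can change the quantile by an arbitrarily large factor. The main idea is that, wherever the bootstrap distribution function is extremely flat, the number of resamples below a threshold is a multiple of a known large integer plus a correction that need only be estimated crudely.

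**Index terms**— Bootstrap method, quantiles, deterministic approximation algorithms, bit complexity, sums of independent random variables.

## 1 Introduction

Let $z_1,\ldots,z_n$ be a sample with mean $\hat\mu$ and order statistics $z_{(1)}\le\cdots\le z_{(n)}$. The bootstrap [Efron, 1979] describes the uncertainty in $\hat\mu$ through the mean of $n$ draws with replacement from the sample. Writing $[n]=\{1,\ldots,n\}$, the distribution function and quantile function of this mean are

$$G(\alpha):=\frac1{n^n}\Big|\Big\{x\in[n]^n:\frac1n\sum_{i=1}^n z_{x_i}\le\alpha\Big\}\Big|,\qquad H(\beta):=\min\{\alpha:G(\alpha)\ge\beta\}.$$

The 95% percentile interval, for instance, has endpoints $H(0.025)$ and $H(0.975)$. These are usually estimated by simulation, so two analyses of the same data can report different intervals.

Bertsimas and Sturt [2017] asked what it costs to remove this randomness. For positive integer data, their fully polynomial time approximation scheme (FPTAS) returns a value $\mathcal H(\beta)$ with

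$$H(\beta)\le\mathcal H(\beta)\le(1+\epsilon)H(\beta)\tag{1}$$

in $\tilde O(n^4\epsilon^{-1}\log z_{(n)})$ bit operations. A confidence interval typically has relative width of order $n^{-1/2}$, so one needs $\epsilon$ of that order. The cost then grows like $n^{4.5}$.

The difficulty in (1) is that it allows no error in $\beta$. For the data $(1,\ldots,1,2n+1)$ and $\beta_0=(1-1/n)^n$, we have

$$H(\beta_0)=1,\qquad H(\beta_0+n^{-n})=3.\tag{2}$$

Thus an approximation of $G$ to inverse polynomial accuracy does not give (1). The natural remedy is to carry counts of about $n\log n$ bits through the entire computation. In this paper, we show that this can be avoided: when $n$ is large compared with $1/\epsilon$, a polylogarithmic number of operations on such long integers is enough.

### 1.1 Literature review

**Deterministic bootstrap computations.** The FPTAS above is the fastest earlier algorithm we know of that is proved to satisfy (1) at every level. Bertsimas and Sturt [2017] also compute $H$ exactly in $\tilde O(n^2z_{(n)})$ bit operations by Kronecker substitution, a tool that we use as well. Pitschel [2019] approximates the distribution functions of linear bootstrap statistics deterministically.

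**Approximate counting.** Štefankovič et al. [2012] gave an FPTAS for counting knapsack solutions, and Li and Shi [2014] gave one for distribution functions of independent sums. After the work of Gawrychowski et al. [2018], Jin et al. [2026] reduced the deterministic cost of knapsack counting to $\tilde O(n^{2.4}\epsilon^{-1.4})$ arithmetic operations. Chen et al. [2026] obtained a randomized algorithm that is almost linear in $n+\epsilon^{-1}$. These results fix the threshold and approximate the count, whereas (1) fixes the count and approximates the threshold. As (2) shows, their guarantee does not imply ours.

**Sums by repeated squaring.** The closest algorithmic work is that of Feldman and Shenfeld [2026] on privacy accounting. They compute the law of an i.i.d. sum by repeated squaring, with rounding to a grid after each merge and a multiscale FFT. Rounding separately at each scale is also familiar from approximate shortest paths [Zwick, 2002]. Section 2 gives a version of this scheme, and we claim no novelty for its design. Run with exact counts, it yields (1) at cost $\tilde O(L+n/\epsilon)$. We regard this as the bound to beat.

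### 1.2 Contributions and Structure

Unless stated otherwise, $n\ge2$, the data are nonnegative integers, $\beta\in(0,1)$ is rational, and $\epsilon\in(0,1]$. Rounding $\epsilon$ down, we assume that $1/\epsilon$ is a power of two. The input length $L$ is $n\lceil\log_2(2+z_{(n)})\rceil$ plus the binary length of $\beta$. We count bit operations on a random-access machine, and $\tilde O(f)$ means $O(f\log^c(fL/\epsilon))$ for an absolute constant $c$. Our results are the following.

1. For every given $\beta$, we obtain (1) deterministically with bit complexity
$$\tilde O\big(L+\epsilon^{-1}\min\{n,\epsilon^{-1}\}\big)$$
(Theorem 4.1). For $L=O(n\log n)$ and $\epsilon$ of order $n^{-1/2}$, this is $\tilde O(n)$. The corresponding bounds are $\tilde O(n^{4.5})$ for the FPTAS of Bertsimas and Sturt and $\tilde O(n^{1.5})$ for repeated squaring.

2. We describe the bootstrap distribution on an interval of very small mass (Lemmas 3.2 and 4.1). This description is what separates $n$ from $\epsilon$ in the running time.

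3. We extend the algorithm to signed and transformed data. We also show that, for each data set and each $\epsilon$, the cost falls to $\tilde O(L+\epsilon^{-1}\log(1/\rho))$ outside a set of levels of total length at most $\rho$.

The dependence on $n$ is optimal up to logarithmic factors. The all-ones data set has $H(1/2)=1$, and by (2), changing any one entry to $2n+1$ gives $H(1/2)\ge3$. A deterministic algorithm must therefore inspect every observation.

Section 2 sets up the repeated squaring scheme. Section 3 proves two lemmas on tails of independent sums. Section 4 contains the main algorithm and its analysis, Section 5 gives the extensions, and Section 6 concludes.

## 2 Rounded bootstrap sums

In this section, we first reduce the data to integers of polynomial size. We then replace the bootstrap sum by a rounded sum with few possible values, and show how to compute its distribution at three levels of accuracy.

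We use the fact that $p$-bit integers can be multiplied and divided in $\tilde O(p)$ bit operations. By Kronecker substitution, polynomials of degree $D$ with nonnegative $p$-bit integer coefficients can then be multiplied in $\tilde O(Dp)$ bit operations [von zur Gathen and Gerhard, 2013, Chapters 8 and 9].

### 2.1 Reduction to small integers

Let $r:=\lceil\beta n^n\rceil$. For a data vector $\mathbf y$ and a tuple $x\in[n]^k$, put $S(x):=\sum_{i=1}^k y_{x_i}$, and define

$$C(t):=|\{x\in[n]^n:S(x)\le t\}|,\qquad q(\mathbf y):=\min\{t:C(t)\ge r\}.$$

Then $q(\mathbf y)$ is the $r$-th smallest bootstrap sum, and $q(\mathbf z)=nH(\beta)$. We will use that a pointwise inequality between two functions on $[n]^n$ passes to their $r$-th smallest values.

**Lemma 2.1.** *Let $j\in[n]$ be the least integer with $j^n\ge r$. If $z_{(j)}=0$, then $q(\mathbf z)=0$. Otherwise, let*

$$\Delta:=\frac{\epsilon z_{(j)}}{8n},\qquad y_i:=\Big\lfloor\frac{\min\{z_i,nz_{(j)}\}}{\Delta}\Big\rfloor+1 .$$

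*Then $1\le y_i\le 8n^2/\epsilon+1$, $q(\mathbf y)\ge8n/\epsilon$, and*

$$q(\mathbf z)\le\Delta\, q(\mathbf y)\le(1+\epsilon/8)\,q(\mathbf z).$$

*The quantities $r,j,\Delta,\mathbf y$ can be computed in $\tilde O(L)$ bit operations.*

*Proof.* At most $(j-1)^n<r$ resamples have sum less than $z_{(j)}$, and at least $j^n\ge r$ have sum at most $nz_{(j)}$. Hence $z_{(j)}\le q(\mathbf z)\le nz_{(j)}$, which settles the case $z_{(j)}=0$.

Let $z_i':=\min\{z_i,nz_{(j)}\}$. Passing to $\mathbf z'$ increases no sum, and for $t<nz_{(j)}$ it does not change which resamples have sum at most $t$. So $q(\mathbf z')=q(\mathbf z)$. Since $z_i'\le\Delta y_i\le z_i'+\Delta$, we get

$$z_{(j)}\le q(\mathbf z)\le\Delta\,q(\mathbf y)\le q(\mathbf z)+n\Delta\le(1+\epsilon/8)q(\mathbf z).$$

The bounds on $y_i$ and $q(\mathbf y)$ follow from the choice of $\Delta$. Finally, $j$ is found by binary search, computing $O(\log n)$ powers with $O(n\log n)$ bits each. Sorting the data and performing the divisions cost $\tilde O(L)$. □

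Since $(1+\epsilon/8)(1+\epsilon/2)\le1+\epsilon$, it suffices to find a number $Q$ with

$$q(\mathbf y)\le Q\le(1+\epsilon/2)\,q(\mathbf y)\tag{3}$$

and return $\mathcal H(\beta)=\Delta Q/n$.

### 2.2 Repeated squaring with rounding

Let $\mathbf y$ be any vector of $n$ positive integers, with largest entry $y_{(n)}$. Put $\eta:=\epsilon/64$ and $d:=\lceil\log_2n\rceil$, and let $b$ be the least integer with $2^b\ge4(d+1)/\eta$. For positive integers $u,v$, define

$$h(v):=\max\{1,2^{\lfloor\log_2v\rfloor-b}\},\qquad u\oplus v:=h\cdot\big(\lceil u/h\rceil+\lceil v/h\rceil\big)\ \text{ with }h=\max\{h(u),h(v)\}.$$

The *rounded sum* $\hat S(x)$ of a tuple $x\in[n]^k$ is defined recursively. For a single index $i$, it is $h(y_i)\lceil y_i/h(y_i)\rceil$. For $k\ge2$, it is $\hat S(x')\oplus\hat S(x'')$, where $x'$ consists of the first $\lfloor k/2\rfloor$ entries of $x$ and $x''$ of the rest.

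Let $\lambda:=\lfloor\log_2(2ny_{(n)})\rfloor+1$, and define the grid

$$\Gamma:=\{i2^\ell:1\le i\le2^{b+2},\ 0\le \ell<\lambda\}\cap[1,2ny_{(n)}],$$

where $i$ and $\ell$ are integers. It has at most $s:=2^{b+2}\lambda$ points. Each point is stored as a significand and an exponent, in $O(\log s)$ bits.

**Lemma 2.2.** *For $1\le k\le n$ and $x\in[n]^k$, we have $S(x)\le\hat S(x)\le(1+\eta)S(x)$ and $\hat S(x)\in\Gamma$.*

*Proof.* If $h=1$, then $u\oplus v=u+v$. Otherwise $0\le u\oplus v-(u+v)\le2h\le2^{1-b}(u+v)$. The rounding of a single entry obeys the same relative bound. The recursion has depth at most $d$, so

$$1\le\hat S(x)/S(x)\le(1+2^{1-b})^{d+1}\le e^{\eta/2}\le1+\eta .$$

In particular, $\hat S(x)\le2ny_{(n)}$. Membership in $\Gamma$ now follows from $h(v)\le v\le2^{b+1}h(v)$. □

For functions $f,g$ on $\Gamma$ and $t\in\Gamma$, let $(f\circledast g)(t):=\sum_{u\oplus v=t}f(u)g(v)$. The counts $c_k(t):=|\{x\in[n]^k:\hat S(x)=t\}|$ satisfy

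$$c_k=c_{\lfloor k/2\rfloor}\circledast c_{\lceil k/2\rceil}\qquad(2\le k\le n).\tag{4}$$

Starting from $k=n$, the recursion meets only the lengths $\lfloor n/2^i\rfloor$ and $\lceil n/2^i\rceil$. Hence $O(\log n)$ products lead from $c_1$ to $c_n$.

**Lemma 2.3.** *If $f$ and $g$ have nonnegative $p$-bit integer values, then $f\circledast g$ can be computed exactly in $\tilde O(sp)$ bit operations.*

*Proof.* For each $h=1,2,4,\ldots,2^{\lambda-1}$, form the polynomials

$$f_h^{=}(X):=\sum_{h(v)=h}f(v)X^{\lceil v/h\rceil},\qquad f_h^{<}(X):=\sum_{h(v)<h}f(v)X^{\lceil v/h\rceil},$$

and likewise for $g$. They have degree at most $2^{b+1}$ and coefficients of $O(p+\log s)$ bits. The polynomial $f_{2h}^<$ arises from $f_h^<+f_h^=$ by replacing each $X^i$ with $X^{\lceil i/2\rceil}$. So all of them can be formed in $\tilde O(sp)$ operations.

The pairs with $\max\{h(u),h(v)\}=h$ contribute to $(f\circledast g)(ih)$ exactly the coefficient of $X^i$ in $f_h^=g_h^=+f_h^=g_h^<+f_h^<g_h^=$. These $3\lambda$ polynomial products cost $\tilde O(sp)$ in total. □

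### 2.3 Bit complexity of the recursion

Let $\hat C(t):=\sum_{v\le t}c_n(v)$, and for an interval $I$ let $\hat C(I):=\sum_{v\in I}c_n(v)$. We evaluate (4) in exact, fixed-point, and floating-point arithmetic. Floating-point counts were used for knapsack counting by Rizzi and Tomescu [2014].

**Lemma 2.4.** *Suppose that $c_1$ is given.*

*(a) All values of $\hat C$ on $\Gamma$ can be computed exactly in $\tilde O(sn)$ bit operations.*

*(b) Let $m\in[n]$, $B\ge1$ and $V$ satisfy $\sum_{v\le V}c_k(v)\le Bm^k$ for all $k\in[n]$, and let $0<\delta\le1/2$. In $\tilde O(s\log(B/\delta))$ bit operations, one can tabulate a nondecreasing step function $A$ with*

$$A(t)\le\hat C(t)/m^n\le A(t)+\delta\qquad\text{for all }t\le V.$$

*(c) For an interval $I$, an integer $W$ with $\frac12\hat C(I)\le W\le\hat C(I)$ can be computed in $\tilde O(n+s^2)$ bit operations.*

*Proof.* (a) All counts have $O(n\log n)$ bits. Apply Lemma 2.3 to (4) and take prefix sums.

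(b) Let $f_k$ be $c_k/m^k$ with the entries above $V$ set to zero, so that $\|f_k\|_1\le B$. Because $u\oplus v\ge\max\{u,v\}$, the $f_k$ satisfy (4) at all points up to $V$.

Run this recursion, rounding the entries of $f_1$ and of each product down to multiples of $2^{-p}$. The computed tables satisfy $0\le\tilde f_k\le f_k$. Let $E_k:=\|f_k-\tilde f_k\|_1$. Bilinearity and the bound $\|f\circledast g\|_1\le\|f\|_1\|g\|_1$ give

$$E_1\le s2^{-p},\qquad E_k\le B\big(E_{\lfloor k/2\rfloor}+E_{\lceil k/2\rceil}\big)+s2^{-p}.$$

By induction on the depth, $E_n\le(2B+1)^ds2^{-p}$. This is at most $\delta$ for some $p=O(d\log(2B+1)+\log(s/\delta))$. Let $A$ be the prefix sums of $\tilde f_n$. The entries have $O(p)$ bits, so Lemma 2.3 gives the cost.

(c) Evaluate each product in (4) by enumerating its at most $s^2$ pairs, and then add the entries in $I$. Truncate the entries of $c_1$, and the result of every operation, to their $p$ leading bits. All numbers remain nonnegative integers, and their exponents have $O(\log n)$ bits.

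Each truncation multiplies a value by a factor in $[1-2^{1-p},1]$. By induction on $k$, every computed entry of $c_k$ lies between $(1-2^{1-p})^{(2k-1)s^2}$ times its true value and its true value. After the final summation, the exponent in this bound is at most $2ns^2$. Taking $p=\lceil\log_2(8ns^2)\rceil$ makes the factor at least $1/2$. The computation costs $\tilde O(s^2)$, and writing the result in binary costs $\tilde O(n)$. □

Part (a) gives the benchmark mentioned in the introduction.

**Proposition 2.1.** *For a given $\beta$, a value satisfying (1) can be computed in $\tilde O(L+n/\epsilon)$ bit operations. For positive data, a table that gives (1) for all $\beta$ at once can be computed in $\tilde O(n\epsilon^{-1}\log(2z_{(n)}))$ bit operations.*

*Proof.* By Lemma 2.2, $Q:=\min\{t:\hat C(t)\ge r\}$ satisfies (3). For the first claim, take $\mathbf y$ from Lemma 2.1, so that $s=\tilde O(1/\epsilon)$. For the second, take $\mathbf y=\mathbf z$ and return $Q/n$; here $s=\tilde O(\epsilon^{-1}\log(2z_{(n)}))$. In both cases, $c_1$ is obtained by rounding and sorting the data, and Lemma 2.4(a) applies. □

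## 3 Tails of sums of bounded variables

In this section, we show that if a sum of bounded independent variables puts very little mass on an interval, then one of its two tails changes by a constant factor inside that interval.

Let $Z=X_1+\cdots+X_k$, where the $X_i$ are independent and each takes finitely many values in $[0,1]$. Write $F(t):=\mathbb P(Z\le t)$ and $\bar F:=1-F$. The first lemma is an approximate log-concavity property of $F$ and $\bar F$. Its proof is a path-switching argument of the kind used by Karlin and McGregor [1959].

**Lemma 3.1.** *For every $a>0$,*

$$\bar F(u)\,\bar F(v+a+1)\le\bar F(u+a)\,\bar F(v)\qquad\text{if }u\le v,\tag{5}$$

$$F(v-a-1)\,F(u)\le F(v)\,F(u-a)\qquad\text{if }u\ge v.\tag{6}$$

*Proof.* Let $(X_i')$ be an independent copy of $(X_i)$, with sum $Z'$, and put $D_j:=\sum_{i\le j}(X_i'-X_i)$. Let $\tau$ be the first $j$ with $D_j\ge a$, or $k$ if there is none. Exchange $X_i$ and $X_i'$ for all $i\le\tau$.

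This map sends each outcome to one of equal probability. It is injective, because $\tau$ can be read from the image: it is the first index at which the new partial difference is at most $-a$, or $k$ if there is none. The new pair of sums is $(Z+D_\tau,Z'-D_\tau)$. We always have $D_\tau\le a+1$. Moreover, either $D_\tau\ge a$ or the new pair is $(Z',Z)$.

Suppose that $u\le v$, $Z>u$ and $Z'>v+a+1$. In either case, the first new sum exceeds $u+a$ and the second exceeds $v$. This proves (5).

Suppose that $u\ge v$, $Z\le v-a-1$ and $Z'\le u$. In either case, the first new sum is at most $v$ and the second is at most $u-a$. This proves (6). □

**Lemma 3.2.** *Let $t\ge64$, and suppose that $\pi:=\mathbb P(t-64<Z\le t+32)<e^{-2t}$. Then*

$$\bar F(t-64)\ge5\bar F(t-32)\qquad\text{or}\qquad F(t+32)\ge5F(t).$$

*Proof.* Suppose that both inequalities fail. Then $\bar F(t-32)>0$ and $F(t)>0$. We apply Lemma 3.1 with $a=31$, and put $J:=\lfloor t/31\rfloor+1$.

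First, we bound $\pi$ from below in terms of $F(t)$. Let $v\le t$ satisfy $\bar F(v)>0$. Apply (5) successively with $u=v-31J,\ldots,v-31$. Since $\bar F(v-31J)=1$, this gives

$$\bar F(v)\ge\big(\bar F(v+32)/\bar F(v)\big)^J.\tag{7}$$

With $v=t-64$, we obtain $\bar F(t-64)\ge5^{-J}$. If $\bar F(t)>0$, then (7) with $v=t$ and Bernoulli's inequality give $\bar F(t)\ge1-J\pi/\bar F(t)$. Hence $F(t)\bar F(t)\le J\pi$, which also holds if $\bar F(t)=0$. As $\bar F(t-64)\le\bar F(t)+\pi$, it follows that

$$5^{-J}F(t)\le F(t)\bar F(t-64)\le(J+1)\pi.\tag{8}$$

Second, we bound $F(t)$ from below. Put $v:=t+32$ and write $F(v)=e^{-\Lambda}$. We claim that $\Lambda\le v$. Suppose instead that $\Lambda>v$. Since $e^{-x}\le1-x/2$ on $[0,1]$,

$$e^{-\Lambda}\le e^v\,\mathbb E e^{-Z}\le e^{v-\mathbb EZ/2}.$$

Thus $\mathbb EZ\le4\Lambda$, and Markov's inequality gives $F(8\Lambda)\ge1/2$. By (6) and $F(v-32)>F(v)/5$, we have $F(u-31)\ge F(u)/5$ for all $u\ge v$. With $J':=\lceil8\Lambda/31\rceil$, this yields

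$$e^{-\Lambda}=F(v)\ge5^{-J'}F(v+31J')\ge5^{-J'}/2 .$$

So $\Lambda\le\ln2+(8\Lambda/31+1)\ln5\le\Lambda/2+3$, which contradicts $\Lambda>v\ge96$. The claim follows, and with it $F(t)\ge e^{-t-32}/5$.

Substituting this into (8), we find

$$\pi\ge\frac{e^{-t-32}}{(J+1)5^{J+1}}\ge e^{-t-32-3(J+1)}\ge e^{-2t},$$

because $32+3(J+1)\le38+3t/31\le t$. This contradicts the hypothesis. □

The threshold $e^{-2t}$ does not depend on the number of summands. This is what keeps $n$ out of the working precision in the next section, apart from logarithmic factors.

## 4 A nearly linear approximation algorithm for bootstrap

In this section, we prove the main result.

**Theorem 4.1.** *There is a deterministic algorithm that, given nonnegative integers $z_1,\ldots,z_n$, a rational $\beta\in(0,1)$ and $\epsilon\in(0,1]$, returns $\mathcal H(\beta)$ with $H(\beta)\le\mathcal H(\beta)\le(1+\epsilon)H(\beta)$. Its bit complexity is*

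$$\tilde O\big(L+\epsilon^{-1}\min\{n,\epsilon^{-1}\}\big).$$

Put $K:=2048/\epsilon$, which is an integer. If $n\le K$, the theorem follows from Proposition 2.1. We therefore assume that $n>K$. We also assume that $z_{(j)}>0$ in Lemma 2.1, work with the vector $\mathbf y$ from that lemma, and write $q=q(\mathbf y)$.

Sections 4.1 and 4.2 develop a test that compares $q$ approximately with a trial value $T$. Section 4.3 uses the test in a binary search.

### 4.1 Flat parts of the bootstrap distribution

Fix an integer $T$ with $1\le T\le ny_{(n)}$, and define

$$w:=\frac{\epsilon T}{32},\qquad\sigma:=\frac w{32}=\frac{2T}K,\qquad\delta:=n^{-2K}.$$

Note that $T+3w\le2T$. Since $2T\eta=w$, Lemma 2.2 gives

$$\{S\le t-w\}\subseteq\{\hat S\le t\}\subseteq\{S\le t\}\qquad\text{for all }t\le2T.\tag{9}$$

As in the classical knapsack scheme of Ibarra and Kim [1975], we separate small and large items. Call an index $i$ *small* if $y_i\le\sigma$, and *large* otherwise. Let $m$ be the number of small indices. Any tuple with at least $K$ large entries has sum greater than $2T$.

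Let $I_-:=(T-2w,T]$ and $I_+:=(T,T+2w]$, and let $W_-$ and $W_+$ be any numbers with

$$\tfrac12\hat C(I_\pm)\le W_\pm\le\hat C(I_\pm).\tag{10}$$

The next lemma groups resamples by their large entries. If $C$ is very flat near $T$, each group can be counted as lying wholly to the left or wholly to the right of $T$. This produces a multiple of $m^{n-K}$. The tails that cross $T$ are corrected by $W_+-W_-$, and Lemma 3.2 turns the constant-factor error in this correction into a small shift of $T$.

**Lemma 4.1.** *Suppose that $m\ge1$ and $C(T+2w)-C(T-3w)\le2\delta m^n$. Then there is an integer multiple $N^*$ of $m^{n-K}$ such that*

$$C(T-3w)\le N^*+W_+-W_-\le C(T+2w).\tag{11}$$

*Proof.* Partition $[n]^n$ into classes, placing two resamples in the same class if they have the same large indices in the same positions. A class with $k$ large positions has $m^{n-k}$ members. Classes with $k\ge K$ contribute to none of the counts in (10) and (11), so we discard them.

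Fix a remaining class $P$, and let $F$ be the distribution function of $S$ under the uniform law on $P$. Under this law, $S/\sigma$ is a nonnegative constant plus $n-k$ independent variables in $[0,1]$. The constant can be split into deterministic summands in $[0,1]$, so Section 3 applies to $S/\sigma$. By hypothesis,

$$F(T+w)-F(T-2w)\le2\delta m^k\le2n^{-K}<e^{-K}.$$

Lemma 3.2, with $t=T/\sigma=K/2$, shows that

$$\bar F(T-2w)\ge5\bar F(T-w)\qquad\text{or}\qquad F(T+w)\ge5F(T).\tag{12}$$

Put $\chi_P:=1$ if the first inequality holds, and $\chi_P:=0$ otherwise.

Write $W_\pm=\theta_\pm\hat C(I_\pm)$ with $\theta_\pm\in[1/2,1]$. These two factors are the same for all classes. Let $\pi_\pm$ be the fraction of $P$ on which $\hat S\in I_\pm$. We claim that

$$F(T-3w)\le\chi_P+\theta_+\pi_+-\theta_-\pi_-\le F(T+2w).\tag{13}$$

- Suppose that $\chi_P=0$. By (9) and the second inequality in (12),
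$$4F(T)\le F(T+w)-F(T)\le\pi_+\le F(T+2w),\qquad\pi_-\le F(T).$$
So the middle term of (13) lies between $F(T)$ and $F(T+2w)$.

- Suppose that $\chi_P=1$. By (9) and the first inequality in (12),
$$4\bar F(T-w)\le\bar F(T-2w)-\bar F(T-w)\le\pi_-\le\bar F(T-3w),\qquad\pi_+\le\bar F(T-w).$$
So the middle term lies between $1-\bar F(T-3w)=F(T-3w)$ and $1-\bar F(T-w)=F(T-w)$.

This proves (13). Multiplying by $|P|$ and summing over the remaining classes gives (11) with $N^*:=\sum_P\chi_P|P|$. Each $|P|$ in this sum is divisible by $m^{n-K}$. □

### 4.2 A threshold test

The algorithm never enumerates the classes. It needs Lemma 4.1 only when $r$ is very close to $C(T)$, and in that case $N^*$ can be recovered by rounding $r$ itself.

> **Algorithm 1:** Given $\mathbf y$, $r$ and $T$, answer LOW or HIGH.
>
> **Step 1:** Compute $m$. If $m=0$, answer HIGH.
>
> **Step 2:** Compute $A$ by Lemma 2.4(b), with $V=2T$, $B=n^{2K}$ and $\delta=n^{-2K}$. If $m^nA(T+3w)\ge r$, answer LOW. If $m^n(A(T-3w)+\delta)<r$, answer HIGH.
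>
> **Step 3:** If no answer has been given, compute $W_-$ and $W_+$ by Lemma 2.4(c). Let $N$ be a multiple of $m^{n-K}$ nearest to $r$. Answer LOW if $N+W_+-W_-\ge r$, and HIGH otherwise.

**Lemma 4.2.** *If Algorithm 1 answers LOW, then $q\le T+3w$. If it answers HIGH, then $q>T-4w$.*

*Proof.* If $m=0$, every resample has $n>K$ large entries. Then $q>2T$, and Step 1 is correct.

For Step 2, we first check the hypothesis of Lemma 2.4(b). A $k$-tuple with $\hat S\le2T$ has fewer than $K$ large entries. Hence

$$\sum_{v\le2T}c_k(v)\le\sum_{i=0}^{\min\{k,K-1\}}\binom ki n^im^{k-i}\le m^k\sum_{i=0}^{K-1}n^{2i}\le n^{2K}m^k .$$

By (9), the answer LOW in Step 2 implies $C(T+3w)\ge\hat C(T+3w)\ge r$. The answer HIGH implies $C(T-4w)\le\hat C(T-3w)<r$. Both answers are therefore correct.

If Step 3 is reached, both comparisons in Step 2 have failed, and so

$$C(T+2w)\le\hat C(T+3w)<r+\delta m^n,\qquad C(T-3w)\ge\hat C(T-3w)\ge r-\delta m^n .$$

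Thus Lemma 4.1 applies, and its integer $N^*$ satisfies $|N^*+W_+-W_--r|\le\delta m^n$. Also, by (9) and (10),

$$|W_+-W_-|\le\hat C(T+2w)-\hat C(T-2w)\le C(T+2w)-C(T-3w)\le2\delta m^n .$$

Consequently,

$$|N^*-r|\le3\delta m^n\le3n^{-K}m^{n-K}<\tfrac12m^{n-K},$$

which forces $N=N^*$. By (11), the answer LOW now implies $C(T+2w)\ge r$, and the answer HIGH implies $C(T-3w)<r$. □

### 4.3 Bit complexity of the approximation algorithm

> **Algorithm 2:** Given $\mathbf z$, $\beta$ and $\epsilon$ with $n>K$, compute $\mathcal H(\beta)$.
>
> **Step 1:** Apply Lemma 2.1, returning $0$ if $z_{(j)}=0$. Set $T_0\leftarrow0$ and $T_1\leftarrow ny_{(n)}$.
>
> **Step 2:** While $T_1-T_0>1$, run Algorithm 1 with $T=\lfloor(T_0+T_1)/2\rfloor$. Set $T_1\leftarrow T$ if it answers LOW, and $T_0\leftarrow T$ otherwise.
>
> **Step 3:** Set $Q\leftarrow(1+3\epsilon/32)T_1$ and return $\Delta Q/n$.

*Proof of Theorem 4.1.* The inequalities

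$$(1-\epsilon/8)T_0<q\le(1+3\epsilon/32)T_1$$

hold initially, and Lemma 4.2 shows that every update preserves them. This does not require the answers to be monotone in $T$. At termination $T_1=T_0+1$, and Lemma 2.1 gives $1\le\epsilon q/16$. Therefore

$$q\le Q\le\Big(1+\frac{3\epsilon}{32}\Big)\Big(\frac1{1-\epsilon/8}+\frac\epsilon{16}\Big)q\le\Big(1+\frac\epsilon8\Big)\Big(1+\frac\epsilon4\Big)q\le\Big(1+\frac\epsilon2\Big)q .$$

This is (3), so the output satisfies (1).

It remains to bound the cost. The reduction of Lemma 2.1 and the final rescaling cost $\tilde O(L)$. Since $y_{(n)}=O(n^2/\epsilon)$, we have $s=\tilde O(1/\epsilon)$, and Algorithm 1 is called $O(\log(n/\epsilon))$ times. Each call has four parts.

- Computing $m$ and $c_1$ costs $\tilde O(n+s)$.
- Computing $A$ costs $\tilde O(s\log n^{4K})=\tilde O(\epsilon^{-2})$.
- Computing $W_-$ and $W_+$ costs $\tilde O(n+\epsilon^{-2})$.
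- The powers of $m$, the rounding of $r$ and the comparisons take $O(\log n)$ operations on numbers of $\tilde O(n)$ bits.

The total is $\tilde O(L+\epsilon^{-2})$. Since $n>K>1/\epsilon$, this is the stated bound. □

## 5 Extensions

Bertsimas and Sturt [2017, Section 5] also consider statistics $n^{-1}\sum_if(z_i)$, such as raw moments. Let $H_f$ denote the corresponding bootstrap quantile function. Because Theorem 4.1 allows zeros in the data, it extends to signed values with an error bound that is invariant under translation.

**Corollary 5.1.** *Let integers $f(z_1),\ldots,f(z_n)$ be given, with minimum $f_{\min}$, and define $L$ using $\max_i|f(z_i)|$ in place of $z_{(n)}$. With the bit complexity of Theorem 4.1, one can compute $\mathcal H$ such that*

$$0\le\mathcal H-H_f(\beta)\le\epsilon\,(H_f(\beta)-f_{\min}).$$

*Proof.* Apply Theorem 4.1 to the data $f(z_i)-f_{\min}$, and add $f_{\min}$ to the result. □

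The error can also be measured in standard errors. Let $\hat\sigma^2:=n^{-1}\sum_i(z_i-\hat\mu)^2$.

**Corollary 5.2.** *Fix rationals $\beta,\theta\in(0,1)$. Given an integer $\kappa\ge1$ with $\hat\mu-z_{(1)}\le\kappa\hat\sigma$, one can compute $H(\beta)$ to within $\theta\hat\sigma/\sqrt n$ in $\tilde O(L+\kappa^2n)$ bit operations.*

*Proof.* Markov's inequality gives $H(\beta)-z_{(1)}\le(\hat\mu-z_{(1)})/(1-\beta)$. Apply Corollary 5.1 with $f$ the identity and $\epsilon$ the largest power of two not exceeding $\theta(1-\beta)/(\kappa\sqrt n)$. □

Finally, the term $\epsilon^{-2}$ arises only at exceptional levels. At the other levels, the fixed-point computation of Section 2 already certifies the answer.

**Proposition 5.1.** *The algorithm of Theorem 4.1 can be chosen to have the following additional property. For all $\mathbf z$, $\epsilon$ and $\rho\in(0,1/2]$, there is a finite union $E$ of intervals, of total length at most $\rho$, such that the bit complexity is $\tilde O(L+\epsilon^{-1}\log(1/\rho))$ for every rational $\beta\in(0,1)\setminus E$.*

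*Proof.* Apply Lemma 2.1, returning $0$ if $z_{(j)}=0$. For $\delta=2^{-1},2^{-2},2^{-4},2^{-8},\ldots$, compute $A$ by Lemma 2.4(b) with $m=n$, $B=1$ and $V=2ny_{(n)}$. Find by binary search the least $Q\in\Gamma$ with $A(Q)+\delta\ge\beta$, and stop if $A(Q)\ge\beta$. In that case, $Q$ is the $r$-th smallest value of $\hat S$, so it satisfies (3).

A round can fail only if $|\beta-\hat C(Q)/n^n|\le\delta$. As $\beta$ varies, Lemma 2.1 produces at most $n$ different vectors $\mathbf y$. Hence the numbers $\hat C(Q)/n^n$ that can occur form a set of size $M\le(n/\epsilon)^{O(1)}$. Let $E$ consist of the points within $\rho/(2M)$ of this set.

For $\beta\notin E$, the procedure stops once $\delta\le\rho/(2M)$, at the stated cost. Interleaving it with the algorithm of Theorem 4.1 retains the worst-case bound. □

## 6 Conclusion

For nonnegative integer data and $\epsilon\ge n^{-1/2}$, any given bootstrap quantile of the sample mean can be approximated within a factor $1+\epsilon$, deterministically, in time nearly linear in the input. The result is asymptotic. We have not optimized the constants, and we report no experiments.

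We leave open whether $\tilde O(L+\epsilon^{-1})$ is possible at every level. For $\epsilon<1/(nz_{(n)})$, the guarantee (1) determines $H(\beta)$ exactly, and with $\epsilon$ of this order Theorem 4.1 matches the $\tilde O(n^2z_{(n)})$ bound of the exact algorithm of Bertsimas and Sturt. A positive answer would therefore also improve that bound, for a single level, by a factor of $n$.
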